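\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\eps}{\varepsilon}
\newcommand{\MEB}{\mathsf{MEB}}
\newcommand{\FW}{\mathsf{FW}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{$(1+\eps)$-Coresets for Minimum Enclosing Balls over Sliding Windows in Amortized Time Independent of the Window Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \emph{minimum enclosing ball} (MEB) of a static point set in $\mathbb{R}^m$ can be approximated within $1+\eps$ in linear time. Over a sliding window, the best ratio known with fast updates in high dimensions is $2/\sqrt e+\eps\approx1.213$, which is optimal for algorithms with small memory. We show that this barrier disappears once the window may be stored. We give deterministic algorithms that maintain a $(1+\eps)$-approximate MEB in $2^{O(1/\sqrt\eps)}m$ amortized time per point, and a $(1+\eps)$-coreset in $2^{O(\eps^{-2/3})}m$ amortized time. Neither bound depends on the window size $N$ or on the spread of the data, and both algorithms work with kernels. The first exponent is optimal: with a black-box kernel, estimating the radius takes $\min\{\Theta(N),2^{\Theta(1/\sqrt\eps)}\}$ evaluations per point. For explicit coordinates, the Strong Exponential Time Hypothesis excludes update time $2^{o(1/\sqrt\eps)}N^{0.99}\poly(m)$. The main tool is a bound on how often the MEB radius can oscillate during the lifetime of one point.
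\end{abstract}

\section{Introduction}

Every point set has a subset of size $O(1/\eps)$ whose MEB, expanded by $1+\eps$, contains the whole set~\cite{BC}. Such \emph{coresets} lead to linear-time algorithms for clustering~\cite{BHI} and for training support vector machines~\cite{TKC}. These applications need $\eps$ to be small. Under a Gaussian kernel, for example, the unit ball around the origin encloses every dataset. If the optimal radius is close to $1$, a constant ratio can be met without looking at the data.

Wang, Li and Tan~\cite{WLT} asked how to maintain a coreset for the latest $N$ points of a stream without recomputing it at every step. They obtained ratio $\sqrt2+\eps$ with update time proportional to $\sqrt N$, and ratio $9.66+\eps$ with update time independent of $N$. Both times grow with the spread $\theta$, the ratio of the largest to the smallest nonzero distance. For the ball itself, the best ratio is now $2/\sqrt e+\eps$~\cite{GHM}. To our knowledge, no smaller ratio has been achieved with update time $\poly(m,\log N)$, even with unlimited memory.

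There is a reason to expect that none can be. One new point can move the center, after which every old point must be checked against it. Under arbitrary insertions and deletions this can happen at almost every step. We prove that in a sliding window it happens, at each scale, only a bounded number of times per window length.

\textbf{Our Results.}
Our algorithms are deterministic and store the window. Linear space is necessary for small $\eps$ in high dimensions~\cite{AS}.
\begin{itemize}
\item In Section~\ref{sec:phase}, PhaseMEB maintains a $(1+\eps)$-approximate MEB, with $O(1/\eps)$ window points that certify its quality, in $2^{O(1/\sqrt\eps)}m$ amortized time.
\item In Section~\ref{sec:plus}, PhaseMEB+ maintains a $(1+\eps)$-coreset in the exact sense of~\cite{WLT}. The size is $O(\eps^{-4/3})$ with amortized time $2^{O(\eps^{-2/3})}m$, or $O(1/\eps)$ with amortized time $2^{O(1/\eps)}m$.
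\item In Section~\ref{sec:gen}, we extend both algorithms to kernels. Given bounds on the distances, we also obtain ratio $1+\eps$ for Euclidean $k$-center in $O(m\log2\theta)$ amortized time for fixed $k$ and $\eps$.
\item In Section~\ref{sec:lower}, we show that the exponent $1/\sqrt\eps$ is optimal. This is unconditional for black-box kernels. For explicit coordinates it holds under the Strong Exponential Time Hypothesis (SETH), on windows of size $2^{\Theta(1/\sqrt\eps)}$. For black-box kernels and a small constant $\eps$, we also show that a worst-case guarantee, or support for arbitrary deletions, costs $\Omega(N)$ per update.
\end{itemize}

\section{Preliminaries and Related Work}

\textbf{Coresets for MEB.}
Let $d$ be the Euclidean distance and $B(c,r)$ the closed ball with center $c$ and radius $r$. Write $\MEB(P)=B(c^*(P),r^*(P))$. A \emph{certified $(1+\eps)$-ball} for $P$ is a ball $B$ together with a set $S$ such that $S\subseteq P\subseteq B$ and $B$ has radius at most $(1+\eps)r^*(S)$. The set $S$ is a \emph{$(1+\eps)$-coreset} if $P\subseteq B(c^*(S),(1+\eps)r^*(S))$. A \emph{$(1+\eps)$-estimate} is a number between $r^*(P)$ and $(1+\eps)r^*(P)$.

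For a probability vector $\alpha$ on $P$, put $c(\alpha)=\sum_p\alpha_pp$ and $v(\alpha)^2=\sum_p\alpha_pd^2(p,c(\alpha))$. For every point $x$,
\begin{equation}\label{eq:var}
\sum_p\alpha_pd^2(p,x)=v(\alpha)^2+d^2(x,c(\alpha)).
\end{equation}
Taking $x=c^*(P)$ gives
\begin{equation}\label{eq:dual}
v(\alpha)^2+d^2(c^*(P),c(\alpha))\le r^*(P)^2.
\end{equation}
The center $c^*(P)$ is a convex combination of points of $P$ on the boundary of $\MEB(P)$. So some $\alpha$, which we call \emph{optimal}, has $c(\alpha)=c^*(P)$ and $v(\alpha)=r^*(P)$.

An \emph{operation} is a real-RAM step or an evaluation of the distance between two input points. In $\mathbb{R}^m$ it takes $O(m)$ time. Since $v(\alpha)^2=\frac12\sum_{p,q}\alpha_p\alpha_qd^2(p,q)$, Equation~\eqref{eq:var} expresses distances to $c(\alpha)$ through such evaluations.

We use the Frank--Wolfe algorithm~\cite{Yil,Cla} as a subroutine. For $\eta\in(0,1)$, the deterministic procedure $\FW(P,\eta)$ takes $|P|\,\poly(1/\eta)$ operations. It returns $\alpha$ with $O(1/\eta)$ nonzero entries such that $P\subseteq B(c(\alpha),(1+\eta)v(\alpha))$. If $P$ lies in a unit ball, it follows that
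\begin{equation}\label{eq:fw}
P\subseteq B(c(\alpha),v(\alpha)+\eta)\qquad\text{and}\qquad r^*(P)^2\le v(\alpha)^2+3\eta.
\end{equation}

\textbf{Sliding Window Model.}
Points $p_1,p_2,\dots$ arrive one at a time and are identified by their indices. The window at time $t$ is $W_t=\{p_{t'},\dots,p_t\}$, where $t'=\max(1,t-N+1)$. Our algorithms use only that $t'\le t$ and that $t'$ never decreases, so they also handle time-based windows. The \emph{amortized} cost is at most $U$ if, for every $T$, the first $T$ arrivals cost at most $TU$ in total.

\textbf{Related Work.}
In fixed dimension, $\eps$-kernels~\cite{AHV} give ratio $1+\eps$ at a cost exponential in $m$. In high dimensions, Agarwal and Sharathkumar~\cite{AS} showed that any fixed ratio below $(1+\sqrt2)/2$ requires $\Omega(\min\{N,\exp(m^{1/3})\})$ bits. Following~\cite{WLT}, small-space algorithms for the sliding-window ball reached $3+\eps$~\cite{Kim} and $1+\sqrt3+\eps$~\cite{Blank}. Giliberti, Hajiaghayi and Monemizadeh~\cite{GHM} reached $2/\sqrt e+\eps$ and proved that any fixed ratio below $2/\sqrt e$ needs $N^{\Omega(1)}$ space.

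Among structures that store all points, Chan and Pathak~\cite{CP} achieve ratio $1.22$ under arbitrary updates. The ratio in~\cite{GHM} is $2/\sqrt e+\eps$, with $O(m\eps^{-3}\log N)$ worst-case time. Furthest-neighbor structures~\cite{Ind} offer higher accuracy, but at a cost polynomial in $N$. Peng and Rubinstein~\cite{PR} convert append-only algorithms into sliding-window algorithms, provided their update time is worst-case. Theorem~\ref{thm:needed} shows that no fast algorithm of that kind exists for black-box kernels.

We borrow several ideas. Scanning old points backward and then new points forward comes from SWMEB~\cite{WLT}. Lemma~\ref{lm:grow} and the search tree for $k$-center follow~\cite{BHI}. Lemmas~\ref{lm:hilbert} and~\ref{lm:vectors} are versions of the classical fact that the $n\times n$ triangular sign pattern has margin $\Theta(1/\log n)$ in Hilbert space~\cite{KP,FSSS}. The counting in Section~\ref{sec:plus} resembles the bound on threshold dimension by Littlestone dimension (see~\cite{ALMM}). Our lower bounds hide a far point among nearly orthogonal ones, as in~\cite{AS}.

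\section{Our Algorithms}

We begin with an append-only routine. PhaseMEB restarts this routine whenever the radius has changed noticeably, and the main work is to show that restarts are rare.

\subsection{The LazyMEB Algorithm}

LazyMEB has a parameter $\delta\in(0,1)$ and is fed points that lie in a common unit ball. It stores the set $Z$ of all points fed so far and a probability vector $\alpha$, initially concentrated on the first point. Write $c=c(\alpha)$ and $v=v(\alpha)$. A new point $p$ is added to $Z$. If $d(p,c)>v+\delta$, the algorithm \emph{rebuilds} by setting $\alpha\gets\FW(Z,\delta^2/24)$.

\textbf{Theoretical Analysis.}
A point outside the current ball forces the radius to grow.

\begin{lemma}\label{lm:grow}
Let $\alpha$ be a probability vector on $P$ and let $\Delta\ge0$. If $d(q,c(\alpha))\ge v(\alpha)+\Delta$, then $r^*(P\cup\{q\})^2\ge v(\alpha)^2+\Delta^2/4$.
\end{lemma}
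\begin{proof}
If $c^*(P\cup\{q\})$ is at distance at least $\Delta/2$ from $c(\alpha)$, apply~\eqref{eq:dual}. Otherwise its distance from $q$ is at least $v(\alpha)+\Delta/2$.
\end{proof}

\begin{lemma}\label{lm:lazy}
LazyMEB always satisfies $Z\subseteq B(c,v+\delta)$ and $v\le r^*(Z)\le v+\delta$. It rebuilds at most $8/\delta^2$ times and processes $n$ points in $n\,\poly(1/\delta)$ operations.
\end{lemma}
\begin{proof}
The invariants follow from~\eqref{eq:dual} and~\eqref{eq:fw}. By Lemma~\ref{lm:grow} and~\eqref{eq:fw}, a rebuild increases $v^2$ by at least $\delta^2/4-\delta^2/8$. Finally, $v\le1$.
\end{proof}

\subsection{The PhaseMEB Algorithm}\label{sec:phase}

Fix $\delta\le1/144$. Time is divided into epochs, epochs into stages, and stages into phases.

\emph{Epochs.} An epoch that starts at time $h$ has the \emph{anchor} $o=p_h$. The next epoch starts at the first time at which $o$ is not in the window. Thus a point that arrives during an epoch does not expire in it, and every point appears in the windows of at most two epochs.

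The \emph{weight} $w_i$ of $p_i$ is the maximum of $d(p_j,o)$ over all $j$ between $i$ and $h$, inclusive. Weights are computed by one backward scan at time $h$ and $O(1)$ operations per later arrival. They give
\[
D_t=\max_{p\in W_t}d(p,o)=\max(w_{t'},w_t).
\]

\emph{Stages.} A stage that starts at time $s$ lasts as long as the epoch continues and $D_s/2\le D_t\le2D_s$. If $D_s=0$, we report $B(o,0)$ and $\{o\}$. Otherwise we measure lengths throughout the stage in units of $2D_s$, so that $1/4\le D_t\le1$. We work with the reduced window
\[
V_t=\{o\}\cup\{p_i\in W_t:w_i>\delta\}.
\]
Every point of $W_t\setminus V_t$ is within $\delta$ of $o$. The point of $W_t$ furthest from $o$ belongs to $V_t$, so $r^*(V_t)\ge1/8$. Apart from $o$, the set $V_t$ consists of a prefix and a suffix of $W_t$, so it can be listed in $O(|V_t|)$ operations.

Let $L_t$ contain the points of $V_t$ with index at most $h$, and let $R_t=V_t\setminus L_t$. During a stage, $L_t$ only shrinks and $R_t$ only grows.

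\emph{Phases.} At each time of a stage we run Algorithm~\ref{alg:phase}. A new phase starts whenever Line~\ref{line:new} is executed. The backward scan finds a set $S$ of almost full radius whose points are as recent as possible. To implement Line~\ref{line:a}, we record the vectors $\alpha$ produced during this scan.

\begin{algorithm}[ht]
\caption{PhaseMEB at time $t$ of a stage ($c,v,\alpha$ belong to $\mathcal A$)}\label{alg:phase}
\lIf{$t$ is not the first time of the stage and $p_t\in V_t$}{feed $p_t$ to $\mathcal A$}
\If{$t$ is the first time of the stage, or \textup{(G)} $v>\bar v+3\delta$, or \textup{(E)} $p_a\notin W_t$}{
 $\mathcal A\gets$ a new instance of LazyMEB with parameter $\delta$\;\label{line:new}
 feed $V_t$ to $\mathcal A$ from newest to oldest, and let $\bar v$ be the final value of $v$\;
 let $p_a$ be the first point fed after which $v\ge\bar v-3\delta$, and let $S'$ be the support of $\alpha$ at that moment\;\label{line:a}
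 $S\gets$ the support of $\FW(S',\delta)$\;
}
report $B(c,v+2\delta)$ and $S$\;
\end{algorithm}

\textbf{Theoretical Analysis.}
We first check the output and then count the phases.

\begin{lemma}\label{lm:correct}
Every report of Algorithm~\ref{alg:phase} satisfies $S\subseteq V_t$, $W_t\subseteq B(c,v+2\delta)$, $v+2\delta\le r^*(S)+9\delta$ and $r^*(S)\ge1/16$.
\end{lemma}
\begin{proof}
No point of $S$ is older than $p_a$, which has not expired. Hence $S\subseteq V_t$. All of $V_t$, including $o$, has been fed to $\mathcal A$, so Lemma~\ref{lm:lazy} gives the second claim. By~\eqref{eq:dual} and~\eqref{eq:fw}, we have $r^*(S)\ge r^*(S')-\delta\ge\bar v-4\delta$. Together with $v\le\bar v+3\delta$, this gives the third claim. Finally, $r^*(S)\ge r^*(W_t)-9\delta\ge1/8-1/16$.
\end{proof}

We will show that many phases produce a long copy of the following pattern. A \emph{$\xi$-ladder of length $K$} consists of a number $\rho\ge0$, nonempty finite sets $X_1,\dots,X_K$, and finite sets $Y_j=Y_j^-\cup Y_j^+$ for $1\le j<K$. All sets lie in one unit ball, and
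\begin{gather*}
r^*(X_i)\le\rho,\qquad r^*(Y_j)^2\ge\rho^2+\xi,\\
Y_j^-\subseteq X_i\ \text{ for } i\le j,\qquad Y_j^+\subseteq X_i\ \text{ for } i>j.
\end{gather*}

To bound $K$ we use Hilbert's inequality~\cite[Theorem 294]{HLP}: finitely supported real sequences $(f_r)$ and $(g_s)$ satisfy $|\sum_{r\ne s}f_rg_s/(r-s)|\le\pi\|f\|_2\|g\|_2$. Applying it in each coordinate and using Cauchy--Schwarz extends it to sequences of vectors, with inner products in place of products.

\begin{lemma}\label{lm:hilbert}
Let $x_1,\dots,x_n$ have norm at most $\sigma>0$. Let $g_1,\dots,g_{n-1}$ be affine functions with gradients of norm at most $G$, such that $g_j(x_i)\ge0$ for $i\le j$ and $g_j(x_i)\le0$ for $i>j$. Let $\gamma>0$, and suppose that for each $j$ at most $b$ indices $i\le j$ have $g_j(x_i)<\gamma$. Then $n\le(2b+1)\exp(38G\sigma/\gamma)$.
\end{lemma}
\begin{proof}
Assume $n>2b+1$ and write $g_j(x)=\ip{u_j}{x}+\beta_j$. From $g_j(x_1)\ge0\ge g_j(x_n)$ we get $|\beta_j|\le G\sigma$. Thus $g_j(x_i)$ is the inner product of $(u_j,\beta_j/\sigma)$ and $(x_i,\sigma)$, which have norms at most $\sqrt2G$ and $\sqrt2\sigma$. Place these vectors at the integers $2j+1$ and $2i$. Hilbert's inequality gives
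\[
\sum_{i,j}\frac{g_j(x_i)}{2(j-i)+1}\le2\pi G\sigma n.
\]
Every term on the left is nonnegative. There are at least $n/3$ indices $j\ge n/2$, and each contributes at least
\[
\gamma\sum_{e=b}^{j-1}\frac1{2e+1}\ge\frac\gamma2\ln\frac{2j+1}{2b+1}\ge\frac\gamma2\ln\frac n{2b+1}.
\]
Therefore $\ln(n/(2b+1))\le12\pi G\sigma/\gamma$.
\end{proof}

One application of this lemma would give $K\le2^{O(1/\xi)}$. The square root in the next theorem comes from the quadratic term in~\eqref{eq:var}, which enlarges the margin when the centers are spread out.

\begin{theorem}\label{thm:ladder}
For $\xi\in(0,1)$, every $\xi$-ladder has length $2^{O(1/\sqrt\xi)}$, in any dimension.
\end{theorem}
\begin{proof}
Let $c_i=c^*(X_i)$. These centers lie in the unit ball that contains the ladder. Let $\alpha^j$ be optimal for $Y_j$, and define
\[
g_j(x)=\sum_{p\in Y_j^+}\alpha^j_p\big(d^2(p,x)-\rho^2\big).
\]
For $i>j$ we have $Y_j^+\subseteq B(c_i,\rho)$, so $g_j(c_i)\le0$. For $i\le j$ we have $Y_j\setminus Y_j^+\subseteq B(c_i,\rho)$, so extending the sum to all of $Y_j$ cannot increase it. By~\eqref{eq:var},
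\begin{equation}\label{eq:margin}
g_j(c_i)\ge\xi+d^2(c_i,c^*(Y_j))\qquad(i\le j).
\end{equation}

For $\sigma\in(0,1]$, let $n(\sigma)$ be the largest number of indices $i$ whose centers $c_i$ lie in a common ball $B(z,\sigma)$. Then $K=n(1)$. Fix such a ball and its indices $i_1<\dots<i_{n(\sigma)}$. Keep only these centers and the functions $g_{i_1},\dots,g_{i_{n(\sigma)-1}}$. The sign pattern and~\eqref{eq:margin} are preserved.

Lift each kept center to $x_i=(c_i-z,\|c_i-z\|^2)$, which has norm at most $\sqrt2\sigma$. Since
\[
d^2(p,c_i)=\|p-z\|^2-2\ip{p-z}{c_i-z}+\|c_i-z\|^2
\]
and $\|p-z\|\le3$, the value $g_j(c_i)$ is an affine function of $x_i$ with gradient of norm at most $\sqrt{37}$. Note that $38\sqrt{74}<342$.

We apply Lemma~\ref{lm:hilbert} in two ways. With $\gamma=\xi$ and $b=0$, it gives
\begin{equation}\label{eq:base}
n(\sigma)\le\exp(342\sigma/\xi).
\end{equation}
Also, at most $n(\sigma/2)$ centers lie within $\sigma/2$ of $c^*(Y_j)$. So~\eqref{eq:margin} allows $\gamma=\sigma^2/4$ and $b=n(\sigma/2)\ge1$, which gives
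\begin{equation}\label{eq:rec}
n(\sigma)\le3\,n(\sigma/2)\exp(1368/\sigma).
\end{equation}
Let $J$ be the least integer with $2^{-J}\le\sqrt\xi$. Use~\eqref{eq:rec} for $\sigma=1,\frac12,\dots,2^{1-J}$, and then~\eqref{eq:base} for $\sigma=2^{-J}$. Since $2^J<2/\sqrt\xi$,
\[
\ln K\le J\ln3+1368\cdot2^J+342/\sqrt\xi=O(1/\sqrt\xi).\qedhere
\]
\end{proof}

\begin{lemma}\label{lm:phases}
Every stage has $2^{O(1/\sqrt\delta)}$ phases.
\end{lemma}
\begin{proof}
Each phase but the last is ended by (G) or (E). Classify these phases by a condition that ended them and by $\lambda=\delta\lfloor\bar v/\delta\rfloor$. There are $O(1/\delta)$ classes. Consider a class of $K$ phases. Let its $j$-th phase start at time $s_j$ and be ended at time $t_j$, so that $s_j<t_j\le s_{j+1}$.

\emph{Case (G).} Take $\rho=\lambda+2\delta$ and
\[
X_j=L_{s_j}\cup R_{s_j},\qquad Y_j^-=L_{s_j},\qquad Y_j^+=R_{t_j}.
\]
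Lemma~\ref{lm:lazy} gives $r^*(X_j)\le\bar v+\delta\le\rho$. The set fed to $\mathcal A$ when (G) occurs is $Y_j$, so $r^*(Y_j)>\bar v+3\delta\ge\rho+\delta$.

\emph{Case (E).} Take $\rho=\lambda-\delta$ and
\[
X_j=L_{t_j}\cup R_{s_j},\qquad Y_j^-=L_{s_{j+1}},\qquad Y_j^+=R_{s_{j+1}}.
\]
The set $X_j$ contains $o$ and consists of points of $V_{s_j}$ that outlive $p_a$. All of them were fed before $p_a$, and just before $p_a$ was fed we had $v<\bar v-3\delta$. Hence $0\le r^*(X_j)<\bar v-2\delta<\rho$. Moreover $Y_j=V_{s_{j+1}}$, so $r^*(Y_j)\ge\lambda=\rho+\delta$.

In both cases the inclusions required of a ladder hold, because $L_t$ shrinks and $R_t$ grows. Each $Y_j$ contains a reduced window, so $r^*(Y_j)\ge1/8$ and $r^*(Y_j)^2-\rho^2\ge\delta/8$. We have found a $(\delta/8)$-ladder of length $K$, and Theorem~\ref{thm:ladder} applies.
\end{proof}

The last lemma removes the dependence on the spread. The \emph{size} of a stage is the number of points that belong to $V_t$ at some time of the stage. A stage with $D_s=0$ has size $1$.

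\begin{lemma}\label{lm:stages}
Up to any time $T$, the sizes of all stages sum to $O(T\log(1/\delta))$.
\end{lemma}
\begin{proof}
Anchors contribute at most $T$. For the other points, fix an epoch and use the original unit of length. The sequence $D_t$ is the maximum of a nonincreasing and a nondecreasing sequence. So the starting values $D_s$ of the stages first decrease and then increase, and consecutive values differ by a factor greater than $2$. If $p_i\ne o$ belongs to $V_t$ in a stage, then $2\delta D_s<w_i\le2D_s$. This holds for $O(\log(1/\delta))$ stages of the epoch. Each point appears in at most two epochs.
\end{proof}

\begin{theorem}\label{thm:main}
For $\eps\in(0,1)$ and $\delta=\eps/144$, PhaseMEB maintains a certified $(1+\eps)$-ball for $W_t$, with $|S|=O(1/\eps)$, in $2^{O(1/\sqrt\eps)}$ amortized operations. It stores $O(N)$ points.
\end{theorem}
\begin{proof}
By Lemma~\ref{lm:correct}, the reported radius is at most $(1+144\delta)r^*(S)$. By Lemma~\ref{lm:lazy}, a phase in a stage of size $n$ takes $n\,\poly(1/\delta)$ operations, plus $O(1)$ per arrival. Lemmas~\ref{lm:phases} and~\ref{lm:stages} give the total. An epoch involves at most $2N$ points.
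\end{proof}

\subsection{The PhaseMEB+ Algorithm}\label{sec:plus}

The set $S$ has almost the right radius, but its own center need not be good for the window. PhaseMEB+ repairs this by keeping a stack of extra points $q_1,\dots,q_e$. The stack is emptied at the start of every phase.

Let $\Delta=\eps/32$. For $0\le i\le e$, put $S_i=S\cup\{q_1,\dots,q_i\}$ and $\alpha^i=\FW(S_i,\Delta^2/24)$. A point $p$ \emph{violates} $S_i$ if $d(p,c(\alpha^i))>v(\alpha^i)+\Delta$. After Algorithm~\ref{alg:phase} has run at time $t$, we do the following.
\begin{enumerate}
\item If some stack point has expired, remove the lowest such point and everything above it.
\item While $V_t$ contains a violator of the top set $S_e$, push the \emph{newest} one.
\item Report $S_e$.
\end{enumerate}
Step 2 scans $V_t$ only if the phase has just started or the stack has just changed. Otherwise $p_t$ is the only possible violator.

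\textbf{Theoretical Analysis.}
A smaller $\delta$ creates more phases but keeps the stack shorter.

\begin{theorem}\label{thm:plus}
For $\eps\in(0,1)$ and $0<\delta\le\eps/144$, PhaseMEB+ maintains a $(1+\eps)$-coreset for $W_t$ of size $O(1/\delta)$ in $2^{O(1/\sqrt\delta+\delta/\eps^2)}$ amortized operations.
\end{theorem}
\begin{proof}
By~\eqref{eq:dual} and~\eqref{eq:fw}, $c(\alpha^e)$ is within $\Delta/2$ of $c^*(S_e)$. When $S_e$ is reported, it has no violator in $V_t$. So every point of $W_t$ is within $r^*(S_e)+3\Delta/2+\delta$ of $c^*(S_e)$. Since $3\Delta/2+\delta\le\eps/16\le\eps\,r^*(S_e)$, the set $S_e$ is a coreset.

By Lemma~\ref{lm:grow} and~\eqref{eq:fw}, we have $r^*(S_{i+1})^2\ge r^*(S_i)^2+\Delta^2/8$. By Lemma~\ref{lm:correct}, we have $r^*(W_t)^2\le r^*(S_0)^2+18\delta$. Thus the height of the stack is at most $H=144\delta/\Delta^2=O(\delta/\eps^2)$. This also bounds the size of the coreset.

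Arrange the pushes of a phase in a tree. The root is the empty stack, and the parent of a pushed entry is the entry directly below it. We claim that every node has at most two children. Suppose its first child $q$ is pushed at time $t$. A second child can be pushed only after $q$ has expired. As $q$ was the newest violator in $V_t$, all violators in $V_t$ have expired by then. So the second child arrived after time $t$. It does not expire in this epoch, and hence there is no third child.

The tree therefore has at most $2^{H+1}$ nodes, and the phase makes $O(2^H)$ scans. In a stage of size $n$, each scan and its call to $\FW$ take $n\,\poly(1/\delta)$ operations. The remaining work is $\poly(1/\delta)$ per arrival. Now apply Lemmas~\ref{lm:phases} and~\ref{lm:stages}.
\end{proof}

The choices $\delta=\eps^{4/3}/144$ and $\delta=\eps/144$ give the two bounds in the introduction.

\subsection{Generalization to Kernelized MEB and $k$-Center}\label{sec:gen}

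Both algorithms access points only through pairwise distances. In the feature space of a positive semidefinite kernel, a distance costs three kernel evaluations. So Theorems~\ref{thm:main} and~\ref{thm:plus} hold there too, with the center represented by $\alpha$.

The newest-violator rule also applies to a nonconvex problem. Let $r_k^*(P)$ be the least radius such that $k$ balls of that radius, with arbitrary centers, cover $P$.

\begin{theorem}
Let $\eps\in(0,1)$. Suppose all nonzero distances lie in a known interval $[d_{\min},\theta d_{\min}]$. One can deterministically maintain at most $k$ balls of radius at most $(1+\eps)^2r_k^*(W_t)$ that cover $W_t$, in amortized time $(2k)^{O((k/\eps)\log(2/\eps))}\,m\log2\theta$.
\end{theorem}
\begin{proof}
We try the guesses $\rho=0$ and $\rho=(1+\eps)^id_{\min}/2$ for $i=0,1,\dots$, up to the first that exceeds $\theta d_{\min}$. One of them lies between $r_k^*(W_t)$ and $(1+\eps)r_k^*(W_t)$.

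For each guess we keep a tree, built afresh in every epoch. A node has $k$ slots, each empty or holding a center. All slots of the root are empty. A point violates a node if it is further than $(1+\eps)\rho$ from all its centers. A node without violators in $W_t$ is \emph{open}. Any other node is assigned its newest violator $p$, and keeps $p$ until $p$ expires. It has $k$ children. The $j$-th child changes only slot $j$: an empty slot receives $p$, and a center $c$ moves to $c'=(c+\eps p)/(1+\eps)$. The tree is cut off at depth $H=\lfloor k(2+\log_{1+\eps}(1/\eps))\rfloor+1$. When an assigned point expires, we delete the descendants of its node and scan the window again. Arriving points are tested against the open nodes.

We claim that an open node exists whenever $\rho\ge r_k^*(W_t)$. Fix optimal centers $c_1^*,\dots,c_k^*$. Walk down from the root, always taking a child $j$ for which the assigned point satisfies $d(p,c_j^*)\le\rho$. With $\eta=\eps/(1+\eps)$, a move on this walk satisfies
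\begin{align*}
d^2(c',c_j^*)&=(1-\eta)d^2(c,c_j^*)+\eta\,d^2(p,c_j^*)-\eta(1-\eta)d^2(p,c)\\
&<(1-\eta)d^2(c,c_j^*)-\eta\eps\rho^2.
\end{align*}
So the move divides $d^2(c,c_j^*)+\eps\rho^2$ by more than $1+\eps$. This quantity is at most $(1+\eps)\rho^2$ when the slot is filled, and it is never below $\eps\rho^2$. Hence each center moves at most $1+\log_{1+\eps}(1/\eps)$ times, and never if $\rho=0$. The walk cannot reach depth $H$, so it ends at an open node. We report an open node of the smallest guess that has one.

As in Theorem~\ref{thm:plus}, a node is assigned at most two points in an epoch. So at most $(2k)^{H+1}$ nodes are created per guess and epoch. Each is compared $O(1)$ times with each point of the epoch, at cost $O(km)$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

The bounds in this section apply to randomized algorithms that only output a $(1+\eps)$-estimate, correct at each fixed time with probability at least $2/3$. A coreset of size $\poly(1/\eps)$ yields a $(1+O(\eps))$-estimate after $\poly(1/\eps)$ operations. So the exponential bounds also apply to such coresets.

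\subsection{Construction}

We make one sliding window answer $k$ unrelated furthest-point queries at accuracy $\eps=\Theta(1/\log^2k)$. The points that encode a query cannot be deleted after use, so they must not disturb the other queries. The next lemma arranges this.

\begin{lemma}\label{lm:vectors}
Let $k\ge2$ and $\gamma=1/(3\ln4k)$. There are unit vectors $x_1,\dots,x_k,u_1,\dots,u_k$ in dimension $O(\log^3k)$ such that $\ip{u_j}{x_i}$ is at least $\gamma$ for $i>j$, zero for $i=j$, and at most $-\gamma$ for $i<j$. They can be found in expected time $k\,\poly(\log k)$.
\end{lemma}
\begin{proof}
Draw $F=\lceil2\gamma^{-2}\ln2k\rceil$ independent numbers $\omega_f$ with density $1/(\omega\ln4k)$ on $[1/(4k),1]$. Put
\[
x_i=F^{-1/2}(\cos i\omega_f,\sin i\omega_f)_{f\le F},\qquad
u_j=F^{-1/2}(-\sin j\omega_f,\cos j\omega_f)_{f\le F}.
\]
Then $\ip{u_j}{x_i}$ is the average of $\sin((i-j)\omega_f)$. The sine integral $\mathrm{Si}(x)=\int_0^x\frac{\sin y}{y}\,dy$ satisfies $\mathrm{Si}(x)\le x$ for $x\ge0$ and $\mathrm{Si}(x)>0.94$ for $x\ge1$. So for every integer $1\le e<k$,
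\[
\mathbb{E}\sin(e\omega_f)=\frac{\mathrm{Si}(e)-\mathrm{Si}(e/(4k))}{\ln4k}\ge\frac{0.69}{\ln4k}\ge2\gamma.
\]
By Hoeffding's inequality, all $k-1$ averages are at least $\gamma$ with probability at least $1/2$. This can be checked in $O(kF)$ time.
\end{proof}

Let $y_1,\dots,y_k,z_1,\dots,z_n$ be any unit vectors orthogonal to all $x_i$ and $u_j$. Put $\sigma=\gamma/4$. For $\tau\in[-1,1]$, let $\lambda$ be the positive root of $\lambda^2+2\lambda\sigma\tau+2\sigma^2=1$. Then $\lambda\ge1/2$. Define
\[
c_i=\sigma(x_i+y_i),\qquad a_i=c_i-u_i,\qquad b_i=c_i+u_i,\qquad q_l=-\lambda z_l.
\]
The stream is $a_1,\dots,a_k,q_1,\dots,q_n,b_1,\dots,b_k$, and the window size is $N=k+n+1$. When $b_i$ arrives, the window is
\[
W^{(i)}=\{a_i,\dots,a_k,q_1,\dots,q_n,b_1,\dots,b_i\}.
\]

\begin{lemma}\label{lm:gadget}
Let $\beta\in(0,1]$. If $\max_l\ip{y_i}{z_l}\le\tau$, then $r^*(W^{(i)})=1$. If $\max_l\ip{y_i}{z_l}\ge\tau+\beta$, then $r^*(W^{(i)})\ge1+\sigma^2\beta^2/81$. Both statements also hold for the subset $\{a_i,b_i,q_1,\dots,q_n\}$.
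\end{lemma}
\begin{proof}
The points $a_i$ and $b_i$ are antipodal in $B(c_i,1)$. We have
\[
d^2(c_j\pm u_j,c_i)=1\mp2\sigma\ip{u_j}{x_i}+d^2(c_i,c_j),\qquad d^2(c_i,c_j)\le8\sigma^2=2\sigma\gamma.
\]
So this ball contains $b_j$ for $j<i$ and $a_j$ for $j>i$. Moreover,
\[
d^2(q_l,c_i)=1+2\lambda\sigma(\ip{y_i}{z_l}-\tau).
\]
This proves the first statement. In the second case, some $q_l$ has $d(q_l,c_i)\ge\sqrt{1+\sigma\beta}\ge1+\sigma\beta/3$. Apply Lemma~\ref{lm:grow} with $\alpha$ uniform on $\{a_i,b_i\}$. The squared radius is at least $1+\sigma^2\beta^2/36$, which gives the claim.
\end{proof}

A $(1+\eps)$-estimate therefore separates the two cases whenever $\eps$ is at most
\[
\eps(k,\beta):=\frac{\sigma^2\beta^2}{100}=\frac{\beta^2}{(120\ln4k)^2}.
\]

\subsection{Black-Box Kernels}

In this model an algorithm learns about the points only by querying inner products of points that have already arrived. The kernel is an arbitrary positive semidefinite one. Memory and other computation are free.

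\begin{theorem}\label{thm:oracle}
For $N\ge6$ and all sufficiently small $\eps$, maintaining a $(1+\eps)$-estimate over a sliding window requires $\Omega(\min\{N,e^{1/(120\sqrt\eps)}\})$ expected amortized kernel evaluations.
\end{theorem}
\begin{proof}
Take $k=\lfloor\min\{N/3,\,e^{1/(120\sqrt\eps)}/4\}\rfloor\ge2$ and $n=N-k-1\ge N/2$. Then $\eps\le\eps(k,1)$. Let $\tau=0$. In the \emph{null} stream, all $y_i$ and $z_l$ are orthonormal, so every $W^{(i)}$ has radius $1$.

For a pair $(i,l)$, change the null stream by setting $z_l=y_i$. Now $W^{(i)}$ has radius greater than $1+\eps$, but the only inner products that have changed are $\ip{q_l}{a_i}$ and $\ip{q_l}{b_i}$. Run the algorithm on both streams with the same random bits. The runs agree until one of these two entries is queried. Their answers for $W^{(i)}$ differ with probability at least $1/3$. So the run on the null stream queries one of the two entries with probability at least $1/3$.

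Different pairs give different entries. The null stream, which has fewer than $2N$ points, thus costs at least $kn/3\ge kN/6$ expected queries. Concatenating copies in orthogonal subspaces gives the same amortized bound on arbitrarily long streams.
\end{proof}

With $N$ evaluations per arrival one can keep the whole kernel matrix of the window. Hence Theorems~\ref{thm:main} and~\ref{thm:oracle} match up to the constant in the exponent. The same construction shows that Theorem~\ref{thm:main} needs both amortization and the order of expiration.

\begin{theorem}\label{thm:needed}
Let $\eps\le\eps(2,1)$, an absolute constant. On sets of at most $n+2$ points, maintaining a $(1+\eps)$-estimate requires $\Omega(n)$ expected kernel evaluations in some single update, even without deletions. With arbitrary deletions, it requires $\Omega(n)$ expected amortized evaluations.
\end{theorem}
\begin{proof}
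Use the null construction with $k=2$. Insert $q_1,\dots,q_n$ and then $a_1,b_1$. By Lemma~\ref{lm:gadget} and the preceding argument, the last two updates make at least $n/3$ expected queries. For the second claim, delete $a_1,b_1$ and repeat $n$ times, each time with a new $y_1$ orthogonal to all earlier vectors.
\end{proof}

\subsection{Explicit Coordinates}

We use a theorem of Rubinstein~\cite[Theorem 4.1]{Rub}. Under SETH, for every $\zeta>0$ there are $C,\beta_0>0$ such that the following cannot be done in time $O(k^{2-\zeta})$: given two sets of $k$ vectors in $\{0,1\}^D$ with $D=\lceil C\log k\rceil$, approximate the least Hamming distance between the sets within $1+\beta_0$. His reduction is deterministic, so the theorem covers randomized algorithms if SETH is assumed for them, as we do here.

\begin{theorem}\label{thm:seth}
Assume SETH. For every $\zeta\in(0,1)$ there is $c>0$ such that no word-RAM algorithm maintains a $(1+\eps)$-estimate over a sliding window, for all $\eps$, $N$ and $m$, in amortized time $2^{c/\sqrt\eps}N^{1-\zeta}\poly(m)$.
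\end{theorem}
\begin{proof}
Take $C$ and $\beta_0\le1$ from Rubinstein's theorem for $\zeta/3$, and consider an instance with $k$ large. Choose a constant $\kappa\in(0,1)$ such that a Hamming ball of radius $\kappa D$ has at most $\sqrt k$ elements. By enumerating these balls we find the least distance in time $k^{3/2}\poly(\log k)$, unless it exceeds $\kappa D$. In the latter case it suffices to locate it in an interval of length $\beta D$, where $\beta=\kappa\beta_0$.

Encode the two sets as vectors $y_i,z_l\in\{\pm D^{-1/2}\}^D$, on coordinates disjoint from those of Lemma~\ref{lm:vectors}. Hamming distance $e$ becomes inner product $1-2e/D$. Run the supposed algorithm on the construction with $n=k$ and $\eps=\eps(k,\beta)$, for each $\tau=-1,-1+\beta,\dots$ in $[-1,1]$. Taking medians over $O(\log k)$ runs makes all estimates correct with high probability. Rounding coordinates to $O(\log k)$ bits changes radii by at most $1/k$, which preserves the separation in Lemma~\ref{lm:gadget}.

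The answers locate $\max_{i,l}\ip{y_i}{z_l}$ in an interval of length $2\beta$, as required. Each stream has $3k$ points, with $N=2k+1$ and $m=O(\log^3k)$. The total time is
\[
2^{120c\ln(4k)/\beta}\,k^{2-\zeta}\,\poly(\log k)+k^{3/2}\poly(\log k).
\]
For small enough $c$ this is $O(k^{2-\zeta/3})$, a contradiction.
\end{proof}

\section{Conclusion}

When the window is stored, its MEB and a coreset for it can be maintained to any fixed accuracy in $O(m)$ amortized time, whatever the window size and the spread. For the ball, the dependence $2^{\Theta(1/\sqrt\eps)}$ on the accuracy is optimal with black-box kernels and, under SETH, in general.

Two questions remain open. For coresets of size $\poly(1/\eps)$, our bounds leave the exponent between $\eps^{-1/2}$ and $\eps^{-2/3}$. Also, the hard instances of Theorem~\ref{thm:seth} have $N=2^{\Theta(1/\sqrt\eps)}$. That theorem does not exclude a better dependence on $\eps$ when coordinates are explicit and the window is much longer.

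\begin{thebibliography}{99}
\bibitem{AHV} P.~K. Agarwal, S. Har-Peled and K.~R. Varadarajan. Approximating extent measures of points. \emph{J. ACM} 51(4), 2004.
\bibitem{AS} P.~K. Agarwal and R. Sharathkumar. Streaming algorithms for extent problems in high dimensions. \emph{Algorithmica} 72(1), 2015.
\bibitem{ALMM} N. Alon, R. Livni, M. Malliaris and S. Moran. Private PAC learning implies finite Littlestone dimension. \emph{STOC}, 2019.
\bibitem{BC} M. B\u{a}doiu and K.~L. Clarkson. Optimal core-sets for balls. \emph{Comput. Geom.} 40(1), 2008.
\bibitem{BHI} M. B\u{a}doiu, S. Har-Peled and P. Indyk. Approximate clustering via core-sets. \emph{STOC}, 2002.
\bibitem{Blank} L. Blank, S. Cabello, M. Hajiaghayi, R. Krauthgamer, S. Mahabadi, A. Nusser, J.~M. Phillips and J. Sauer. The expiration streaming model: Diameter, $k$-center, counting, sampling, and friends. arXiv:2509.07587, 2025.
\bibitem{CP} T.~M. Chan and V. Pathak. Streaming and dynamic algorithms for minimum enclosing balls in high dimensions. \emph{Comput. Geom.} 47(2), 2014.
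\bibitem{Cla} K.~L. Clarkson. Coresets, sparse greedy approximation, and the Frank--Wolfe algorithm. \emph{ACM Trans. Algorithms} 6(4), 2010.
\bibitem{FSSS} J. Forster, N. Schmitt, H.~U. Simon and T. Suttorp. Estimating the optimal margins of embeddings in Euclidean half spaces. \emph{Machine Learning} 51, 2003.
\bibitem{GHM} J. Giliberti, M. Hajiaghayi and M. Monemizadeh. Minimum enclosing balls in high dimensions: Optimal approximation across models. arXiv:2612.12054, 2026.
\bibitem{HLP} G.~H. Hardy, J.~E. Littlewood and G. P\'olya. \emph{Inequalities}. Cambridge University Press, 2nd edition, 1952.
\bibitem{Ind} P. Indyk. Better algorithms for high-dimensional proximity problems via asymmetric embeddings. \emph{SODA}, 2003.
\bibitem{Kim} S.-S. Kim. Computing Euclidean $k$-center over sliding windows. arXiv:2001.01035, 2020.
\bibitem{KP} S. Kwapie\'n and A. Pe{\l}czy\'nski. The main triangle projection in matrix spaces and its applications. \emph{Studia Math.} 34, 1970.
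\bibitem{PR} B. Peng and A. Rubinstein. Fully-dynamic-to-incremental reductions with known deletion order (e.g.\ sliding window). arXiv:2211.05178, 2022.
\bibitem{Rub} A. Rubinstein. Hardness of approximate nearest neighbor search. \emph{STOC}, 2018. arXiv:1803.00904.
\bibitem{TKC} I.~W. Tsang, J.~T. Kwok and P.-M. Cheung. Core vector machines: Fast SVM training on very large data sets. \emph{J. Mach. Learn. Res.} 6, 2005.
\bibitem{WLT} Y. Wang, Y. Li and K.-L. Tan. Coresets for minimum enclosing balls over sliding windows. \emph{KDD}, 2019. arXiv:1905.03718.
\bibitem{Yil} E.~A. Y{\i}ld{\i}r{\i}m. Two algorithms for the minimum enclosing ball problem. \emph{SIAM J. Optim.} 19(3), 2008.
\end{thebibliography}

\end{document}
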